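\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\loss}{loss}

\begin{document}

\title{LP decoding of expander codes: how the radius depends on the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $(c,\epsilon,\delta)$-expander code of length $n$, each bit lies in $c$ checks and any $s\le\delta n$ bits meet at least $\epsilon cs$ checks. Viderman showed that LP decoding corrects about $\frac{3\epsilon-2}{2\epsilon-1}\delta n$ errors when $\epsilon>2/3$ and $\epsilon c$ is an integer. For $\epsilon>3/4$, Chen, Cheng, Li and Ouyang later reached $\Theta(\delta n/(1-\epsilon))$ errors with other decoders.

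We show that these bounds miss a factor that depends on the degree. Fix $c\ge3$, $\epsilon$ and $\delta$ with $b=(1-\epsilon)c>1$, let $n$ be large, and put $\Psi=(c-1)^{1/(b-1)}/(1-\epsilon)$. If $\epsilon>2/3$ and $b$ is bounded away from $1$, as it is when $\epsilon c$ is an integer, then LP decoding corrects $\Omega((3\epsilon-2)\Psi\delta n)$ adversarial errors. For $\epsilon\ge3/4$ no decoder can guarantee more, up to a constant factor. If $b\le1.01$, then LP decoding corrects $\Omega((\frac{b-1}{c})^4\Psi\delta n)$ errors. Thus for each fixed $c\ge3$ the ratio of the radius to $\delta n$ is exponential in $1/(b-1)$, and we determine it up to a polynomial factor.
\end{abstract}

\section{Introduction}
Expander codes owe their efficient decoders to one property of the Tanner graph: small sets of variable nodes have many neighbors. We ask how many adversarial errors can be corrected on the strength of this property alone. Throughout, $c$ is the degree of the variable nodes, and sets of at most $\delta n$ of them expand by a factor $\epsilon c$ (Definition~\ref{def:exp}).

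Sipser and Spielman \cite{SS96} corrected about $(2\epsilon-1)\delta n$ errors for $\epsilon>3/4$. Feldman et al.\ \cite{FMSSW07} analyzed the linear programming (LP) decoder of \cite{FWK05} and obtained about $\frac{3\epsilon-2}{2\epsilon-1}\delta n$ errors for $\epsilon>\frac23+\frac1{3c}$. Viderman \cite{Vid12} relaxed the condition to $\epsilon>2/3$, and in \cite{Vid13} he reached the same radius in linear time. All these radii are below $\delta n$.

Chen, Cheng, Li and Ouyang \cite{CCLO23} observed that expansion of small sets forces some expansion of larger sets. For $\epsilon>3/4$ and bounded check degrees, their decoders correct about $\tau\delta n/(1-\epsilon)$ errors, where $\tau\in[\frac3{16},\frac{\sqrt2-1}{2}]$ depends on $\epsilon$. To our knowledge this is the best published radius. They also showed that the minimum distance is at least about $\delta n/(2(1-\epsilon))$, and that this is tight as a function of $\epsilon$ and $\delta$. Zhou and Guo \cite{ZG25} extended the distance bound to Tanner codes. It may therefore seem that only a small constant factor is left to gain.

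However, the tight examples of \cite{CCLO23} have degree much larger than $1/(1-\epsilon)$. Random graphs achieve expansion $\epsilon$ as soon as $b=(1-\epsilon)c$ exceeds $1$. We show that the radius of the LP decoder contains a further factor of about
\[(c-1)^{1/(b-1)}.\]
For example, when $b=2$ the radius is $\Omega(c^2\delta n)$, whereas the distance bound of \cite{CCLO23} is $c\delta n/4$. When $c$ is fixed and $b\to1$, the radius is at least $(c-1)^{(1-o(1))/(b-1)}\delta n$, whereas all the bounds above stay below $c\delta n/2$. Both estimates are tight.

In combinatorics, the closest work is on a problem of Feige and Wagner \cite{FW}. Janzer, Sudakov and Tomon \cite{JST24} proved that, for fixed $s>2$ and large $d\le\nu^{(s-2)/s}$, a graph with $\nu$ vertices and average degree $d$ has a subgraph of average degree at least $s$ on at most $\nu d^{-s/(s-2)}(\log d)^{O_s(1)}$ vertices. Our exponent is theirs, with $s=2b$. For $b$ bounded away from $1$ we reduce LP decoding to a statement of this kind. We need it for multigraphs, uniformly in $s$ and without the logarithms, and we include a proof. For $b$ near $1$ such statements say nothing useful, since the whole gain lies in the dependence on $s$. There we argue directly with pseudocodewords.

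\section{Preliminaries}
A Tanner graph of a code $C\subseteq\F_2^n$ is a simple bipartite graph $G=(L,R,E)$, with variable nodes $L=[n]$ and check nodes $R$, such that $C$ consists of the words of even weight on the neighborhood of each check. We write $N(\cdot)$ for neighborhoods in $G$. For $x\in\mathbb R^n$ and a set of nodes $T$, let $x(T)=\sum_{i\in T\cap L}x_i$. We write $\log$ for $\log_2$.

\begin{definition}[Expander codes]\label{def:exp}
We call $C$ a \emph{$(c,\epsilon,\delta)$-expander code} if, in its Tanner graph, all variable nodes have degree $c$ and $|N(S)|\ge\epsilon c|S|$ whenever $S\subseteq L$ and $|S|\le\delta n$.
\end{definition}

The degrees of the checks are unrestricted. We put
\[b=(1-\epsilon)c,\qquad \alpha=\frac b{b-1},\qquad \Psi=\frac{(c-1)^{1/(b-1)}}{1-\epsilon}.\]
With $\loss(S)=c|S|-|N(S)|$, the expansion condition reads $\loss(S)\le b|S|$.

\begin{definition}[Sparse multigraphs]
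Let $e(S)$ be the number of edges inside a vertex set $S$ of a loopless multigraph. The multigraph is \emph{$(k,b)$-sparse} if $e(S)\le b|S|$ whenever $|S|\le k$.
\end{definition}

\section{Main Result}
Our starting point is the following theorem.

\begin{theorem}[\cite{Vid12}]\label{thm:vid}
Let $\epsilon>2/3$ and let $\epsilon c$ be an integer. On every $(c,\epsilon,\delta)$-expander code, LP decoding corrects $\frac{3\epsilon-2}{2\epsilon-1}(\lfloor\delta n\rfloor-1)$ errors.
\end{theorem}

We keep the decoder and enlarge the radius.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $c\ge3$ and $\epsilon,\delta>0$ with $b>1$. Let $n$ be sufficiently large and let $C\subseteq\F_2^n$ be a $(c,\epsilon,\delta)$-expander code.
\begin{enumerate}
\item If $\epsilon>2/3$ and $b\ge b_0>1$, then LP decoding corrects every pattern of at most
\[a\cdot\frac{3\epsilon-2}{2\epsilon-1}\cdot\Psi\,\delta n\]
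errors, where $a>0$ depends only on $b_0$.
\item If $b\le1.01$, then LP decoding corrects every pattern of at most
\[2^{-52}\Big(\frac{b-1}{c}\Big)^4\,\Psi\,\delta n\]
errors.
\end{enumerate}
\end{theorem}

The next theorem limits every decoder, efficient or not.

\begin{theorem}\label{thm:upper}
Fix $c\ge3$ and $\epsilon>0$ with $b>1$. For every sufficiently small $\delta>0$ and infinitely many $n$, there is a $(c,\epsilon,\delta)$-expander code of length $n$ with rate at least $1/2$, check degrees at most $4c$ and minimum distance at most $16\alpha^2\Psi\delta n$.
\end{theorem}

If $\epsilon c$ is an integer, then $b\ge2$ and $\alpha\le2$. If moreover $\epsilon\ge3/4$, the best radius that expansion guarantees for small $\delta$ is therefore $\Theta(\Psi\delta n)$, with absolute constants, and LP decoding attains it. For fixed $c$ and $b\to1$, the upper and lower bounds are exponential in $1/(b-1)$ and differ by a factor $O((b-1)^{-6})$. Part~2 includes $c=3$, where $\epsilon<2/3$. It also shows that nothing is lost by assuming $b>1$: a code with $b\le1$ satisfies its hypothesis for all values slightly above $1$, and so equals $\{0\}$ for large $n$.

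Our constants are small and we have not optimized them. We improve on \cite{CCLO23} when $(c-1)^{1/(b-1)}$ is large. When this quantity is bounded, Theorem~\ref{thm:upper} shows that their radius already has the right order.

Section~\ref{sec:lp} recalls what we need about LP decoding. Sections~\ref{sec:one} and~\ref{sec:two} prove the two parts of Theorem~\ref{thm:main} and are independent of each other. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

\section{The pseudocodeword criterion of Feldman et al.}\label{sec:lp}
Let $\mathcal P$ be the set of $y\in[0,1]^n$ whose restriction to each $N(j)$, $j\in R$, is a convex combination of even-weight $0/1$ vectors. Given a received word $w$, the LP decoder minimizes $\|y-w\|_1$ over $\mathcal P$, which takes polynomial time \cite{FWK05}. It \emph{corrects} an error set $U$ if the transmitted codeword is the unique minimizer.

By a \emph{pseudocodeword} we mean a vector $x\ge0$ with $x(L)=1$ and
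\begin{equation}\label{eq:cone}
2x_i\le x(N(j))\qquad\text{for all } j\in R,\ i\in N(j).
\end{equation}

\begin{lemma}[Implicit in \cite{FWK05}]\label{lem:lp}
If LP decoding does not correct $U$, then some pseudocodeword has $x(U)\ge1/2$.
\end{lemma}
\begin{proof}
Let $y^*$ be the transmitted codeword, let $y\ne y^*$ be a minimizer, and put $x_i=|y_i-y_i^*|$. Adding $y^*$ modulo $2$ permutes the even-weight vectors of each check, so $x\in\mathcal P$. Even-weight vectors satisfy \eqref{eq:cone}, hence so does $x$. Finally, $0\ge\|y-w\|_1-\|y^*-w\|_1=x(L\setminus U)-x(U)$. Now normalize $x$.
\end{proof}

Suppose that $k$ is an integer and $|N(S)|\ge\epsilon c|S|$ for all $S\subseteq L$ with $|S|\le k$. For a pseudocodeword $x$ and a set $T\subseteq L$ with $|T|\le k$, we have
\[\sum_{j\in N(T)}\max_{i\in N(j)\cap T}x_i=\int_0^\infty|N(\{i\in T:x_i>t\})|\,dt\ge\epsilon c\,x(T).\]
Summing \eqref{eq:cone} over $j\in N(T)$ therefore gives
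\begin{equation}\label{eq:flow}
(2\epsilon-1)c\,x(T)\le\sum_{i\in L\setminus T}|N(i)\cap N(T)|\,x_i .
\end{equation}
Together with the closure procedure of \cite{Vid13}, this yields Theorem~\ref{thm:vid} without the integrality assumption.

\begin{lemma}\label{lem:base}
In this setting, if $\epsilon>2/3$, LP decoding corrects every $U$ with $|U|<\frac{3\epsilon-2}{2\epsilon-1}k$.
\end{lemma}
\begin{proof}
Start from $T=U$ and keep adding variable nodes that have at least $(2\epsilon-1)c$ neighbors in $N(T)$. If $|T|$ reached $k$, we would have $(2\epsilon-1)c(k-|U|)\le\loss(T)\le(1-\epsilon)ck$, contrary to the bound on $|U|$. So the process stops with $|T|<k$. All coefficients on the right of \eqref{eq:flow} are then less than $(2\epsilon-1)c$. Hence $x(U)\le x(T)<1/2$ for every pseudocodeword $x$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}, part 1}\label{sec:one}
Put $\alpha_0=b_0/(b_0-1)$, so that $\alpha\le\alpha_0$. We use the following tool, which is proved in the subsections below.

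\begin{proposition}\label{prop:sparse}
For every $b_0>1$ there is $a_1>0$ such that, for all $b\ge b_0$, all $D\ge1$ and all integers $k$ that are large in terms of $b_0,b,D$, every $(k,b)$-sparse multigraph is $(a_1D^\alpha k,Db)$-sparse.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Let $k=\lfloor\delta n\rfloor$. Since $b^{1/(b-1)}\le\eu$, we have $\Psi\le\eu\,(c/b)^\alpha$. If $\epsilon<3/4$, then $\Psi\le\eu\,4^{\alpha_0}$ and Lemma~\ref{lem:base} suffices.

Otherwise let $D=c/(4b)\ge1$ and $k'=\lfloor a_1D^\alpha k\rfloor$. Given $T\subseteq L$ with $|T|\le k'$, form a multigraph on $T$ by drawing, for each $j\in N(T)$, a path through the nodes of $N(j)\cap T$. Then $e(T)=\loss(T)$, and $e(S)\le\loss(S)$ for all $S\subseteq T$. The multigraph is thus $(k,b)$-sparse, and Proposition~\ref{prop:sparse} gives $\loss(T)\le c|T|/4$. By Lemma~\ref{lem:base}, with $3/4$ and $k'$ in place of $\epsilon$ and $k$, LP decoding corrects fewer than $k'/2$ errors. The theorem follows because $D^\alpha\ge4^{-\alpha_0}\Psi/\eu$.
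\end{proof}

\subsection{Reduction to almost regular multigraphs}

\begin{proposition}\label{prop:reg}
For all $b_0>1$ and $K\ge66$ there is $\Gamma\ge1$ with the following property. Let $b\ge b_0$ and $B=\lceil b\rceil$, let $d\ge1$ be an integer, and let the integer $k$ be large in terms of these parameters. Then a nonempty $(k,b)$-sparse multigraph with all degrees in $[66Bd,KBd]$ has at least $(d/\Gamma)^\alpha k/16$ vertices.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
We regularize in the manner of Erd\H os and Simonovits \cite{ES70}. Let $\Lambda=\lceil4\cdot8^{\alpha_0}\rceil$, $K=2112\Lambda$ and $a_1=(528\Gamma)^{-\alpha_0}/17$. Call $D'\ge1$ \emph{bad} if some set of $M\le a_1D'^{\alpha}k$ vertices spans more than $D'bM$ edges. Such a set has $M>k$, so a bad $D'$ exceeds $528$.

Suppose that $D$ is bad, and let $D'$ be the smallest bad number among $D,D/8,D/64,\dots$. Take a corresponding subgraph and delete edges so that their number lies in $(D'bM,2D'bM]$. Let $X$ consist of its $\lceil M/\Lambda\rceil$ vertices of largest degree, and split the other vertices into at most $\Lambda$ parts of size at most $|X|$. The union of $X$ with one part has at most $4M/\Lambda\le a_1(D'/8)^\alpha k$ vertices. As $D'/8$ is not bad, this union spans at most $D'bM/(2\Lambda)$ edges.

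Deleting $X$ therefore leaves more than $D'bM/2$ edges, and degrees at most $4\Lambda D'b$. Pass to a nonempty subgraph of minimum degree at least $D'b/2$. With $d=\lfloor D'/264\rfloor\ge D'/528$, its degrees lie in $[66Bd,KBd]$. Since $d\le D$, we may apply Proposition~\ref{prop:reg}. It gives $M\ge(D'/(528\Gamma))^\alpha k/16>a_1D'^\alpha k$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reg}}
The constant $\Gamma$ is chosen at the end. Suppose that the multigraph has $\nu<(d/\Gamma)^\alpha k/16$ vertices. It has at least $33Bd\nu$ edges, so $\nu>k$. A random $k$-set spans on average at least $33Bd\,k(k-1)/\nu$ edges, so $\nu\ge dk$. Hence $g=16\nu/(dk)$ satisfies
\begin{equation}\label{eq:g}
g\ge16,\qquad d\ge\Gamma^bg^{b-1}.
\end{equation}
Asymptotic notation in this subsection refers to $k\to\infty$ with $b_0,b,d,K$ fixed, and ``whp'' means with probability $1-o(1)$. Note that $\nu=\Theta(k)$. Put
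\[\eta=b/\log g,\qquad\beta=b+\eta\le2b,\qquad f(Z)=\beta|Z|-e(Z).\]
By sparsity,
\begin{equation}\label{eq:f}
f(Z)\ge\eta|Z|\qquad\text{whenever }|Z|\le k.
\end{equation}
We shall contradict \eqref{eq:f} by growing a random set in rounds. The early rounds may increase $f$, but they involve few vertices. The last rounds do not increase $f$.

Color the edges red and blue so that each vertex has at least $32Bd$ edges of each color. To do so, join an auxiliary vertex to the vertices of odd degree and alternate colors along Euler tours.

All randomness comes from independent biased coins, each attached to a vertex. A random vertex set $S$ is \emph{local} if the indicator of each event $v\in S$ is a nondecreasing function of the coins within distance $O(1)$ of $v$. Degrees are bounded, so $|S|$ then has variance $O(k)$, and $|S|=\E|S|+o(k)$ whp. We also use Harris's inequality \cite{Har60}: increasing events of independent coins are nonnegatively correlated.

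\begin{definition}[Seeds]
A \emph{$\theta$-seed of cost $\kappa$} is a local random set $S$ such that
\begin{enumerate}
\item $\Pr[v\in S]\le\theta k/(4\nu)$ for all $v$, with equality for all but at most $\theta\nu$ vertices;
\item whp there is a set $Z\supseteq S$ with $|Z|\le k/2$ and $f(Z)\le\kappa\eta k$.
\end{enumerate}
\end{definition}

Given a $\theta$-seed $S$, put $z=g/\theta$ and let $\rho_v$ be the number of red edges from $v$ to $S$. Call $v$ \emph{good} if $\Pr[\rho_v\ge h]\ge z^{-h}$ for $h=0,1,\dots,2B$.

\begin{lemma}\label{lem:good}
If $1/d\le\theta\le1$, then all but at most $K\theta\nu$ vertices are good.
\end{lemma}
\begin{proof}
Let $q=\theta k/(4\nu)$. All but at most $K\theta\nu/16$ vertices $v$ have at least $16Bd$ red edges to vertices $u$ with $\Pr[u\in S]=q$. For each such $v$ fix exactly $16Bd$ of these edges, and let $Y_v$ count those that end in $S$. Thus $\E Y_v=16Bdq$.

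Whp $|S|\le k/2$. In that case, every set $W$ of at most $|S|$ such vertices satisfies $\sum_{v\in W}Y_v\le2e(W\cup S)\le4B|S|$. So at most $|S|$ vertices have $Y_v>4B$, and their values sum to at most $4B|S|$. Therefore
\[\sum_v\E[Y_v\mathbf 1_{Y_v>4B}]\le4Bq\nu+o(\nu)\le8Bq\nu .\]
After discarding at most $\nu/d\le\theta\nu$ further vertices, we may assume $\E[Y_v\mathbf 1_{Y_v\le4B}]\ge8Bdq$. We show that such a $v$ is good.

Split the fixed edges of $v$ at random into $16B$ groups of size $d$. A group is \emph{hit} if one of its edges ends in $S$. When $Y_v\le4B$, each edge ending in $S$ is the only such edge of its group with probability at least $3/4$. So for some fixed partition the expected number of hit groups is at least $6Bdq$. Each group is hit with probability at most $dq$. Hence at least $2B$ groups are hit with probability at least $dq/4=1/z$. Apply Harris's inequality to $h$ of them.
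\end{proof}

\begin{lemma}\label{lem:grow}
Fix $0<\theta\le K^{-2}$. Suppose that either $\xi=16\alpha_0\log(1/\theta)$, or $\xi=0$ and $\theta^{-8}\le\Gamma$. If there is a $\theta$-seed of cost $\kappa$ and $\kappa'=\kappa+\xi K^2\theta\le1/2$, then there is a $K^2\theta$-seed of cost $\kappa'$.
\end{lemma}
\begin{proof}
Let $S$ be the given seed. Put $\zeta=\xi\eta$, $q'=K^2\theta k/(4\nu)<1$ and $I=\lceil\log(3Bdz)\rceil+2$.

\medskip\noindent\emph{Step 1: the new seed.}
A \emph{piece} is a pair $(P,Q)$ of vertex sets with $Q\subseteq P$ and $P$ inside a ball of radius $I$. It is \emph{open} if each blue edge inside $P$ can be divided between its ends, in nonnegative shares summing to $1$, so that
\[\rho_v+(\text{total share of }v)\ge\beta-\zeta\mathbf 1_{v\in Q}\qquad\text{for all }v\in P.\]
Give each piece a new coin, attached to the center of such a ball, which equals $1$ with probability $\pi_{P,Q}$. An open piece whose coin equals $1$ is \emph{active}. Let $S'$ be the union of the sets $Q$ over the active pieces. This is a local set.

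By compactness, we can choose $\pi$ to maximize $\sum\pi_{P,Q}$ subject to $\Pr[v\in S']\le q'$ for all $v$. Let $V_0=\{v:\Pr[v\in S']<q'\}$. By maximality,
\begin{equation}\label{eq:pi}
\pi_{P,Q}=1\qquad\text{whenever }Q\subseteq V_0.
\end{equation}

\noindent\emph{Step 2: its cost.}
Whp $|S'|\le K^2\theta k$ and $S$ has a set $Z$ as in the definition of a seed. Add the sets $P$ of the active pieces to $Z$ one at a time, as Bukh and Conlon \cite{BC18} do with balanced trees. When $P$ is added to the current set $Z''\supseteq S$, we gain the red edges from $P\setminus Z''$ to $S$ and the blue edges inside $P$ that meet $P\setminus Z''$. By openness, $f$ increases by at most $\zeta|Q\setminus Z''|$. So at all times
\[f(Z'')\le f(Z)+\zeta|S'|\le\kappa'\eta k\le\eta k/2 .\]
Pieces have size $O(1)$, so a set of size at most $k/2$ grows to size at most $k$, and then \eqref{eq:f} shows that its size is still at most $k/2$. Hence the final set $Z'\supseteq S'$ has $|Z'|\le k/2$ and $f(Z')\le\kappa'\eta k$.

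It remains to prove $|V_0|\le K^2\theta\nu$. Assume the contrary.

\medskip\noindent\emph{Step 3: a blue subgraph.}
We have $\zeta<\beta$, since otherwise $(\{v\},\{v\})$ would always be active for $v\in V_0$. We also have $\theta\ge1/d$. Indeed, if $\xi=0$, then $1/\theta\le\Gamma\le d$. Otherwise $\zeta<2b$ gives $1/\theta\le g^{1/\alpha_0}\le g^{b-1}\le d$. So Lemma~\ref{lem:good} applies.

More than $16K^2\theta Bd\nu$ blue edges meet $V_0$, and at most $K^2\theta Bd\nu$ edges meet a vertex that is not good. Keep the blue edges that meet $V_0$ and have two good ends, and repeatedly delete vertices of degree less than $8\theta Bd$. The resulting multigraph $F$ has at least $14K^2\theta Bd\nu$ edges, so it has at least $2\theta\nu$ vertices in $V_0$. Orient $F$ so that the in-degree and out-degree of each vertex differ by at most $1$. All in-degrees are then at least $3\theta Bd$.

\medskip\noindent\emph{Step 4: a recursion that finds open pieces.}
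For $v\in V(F)$ let $\beta_v=\beta-\zeta\mathbf 1_{v\in V_0}\in(0,2B]$, and define
\[X_v^0=0,\qquad\Sigma_v^i=\sum_{v\to u}X_u^i,\qquad X_v^{i+1}=\big[1-\beta_v+\rho_v+\Sigma_v^i\big]_0^1 .\]
Here the sum is over the arcs of $F$ leaving $v$, and $[\cdot]_0^1$ truncates to $[0,1]$. This is a variant of the load-balancing recursion of \cite{Haj90,AS16}. Each $X_v^i$ is nondecreasing in $i$ and in the coins.

We claim that if $X_v^i=1$ and $i\le I$, then $v\in P$ for some active piece $(P,Q)$. Let $P$ be the set of ends of the directed walks $v=u_0\to\dots\to u_t$ with $t<i$ and $X_{u_s}^{i-s}>0$ for all $s\le t$. For $u\in P$, let $t(u)$ be the least length of such a walk to $u$, and let $y_u=X_u^{i-t(u)}>0$. On each arc $u\to w$ inside $P$, give the share $y_w$ to $u$ and the share $1-y_w$ to $w$.

If $u\in P$, $u\to w$ and $X_w^{i-t(u)-1}>0$, then $w\in P$ and $y_w\ge X_w^{i-t(u)-1}$. By the recursion, $\rho_u$ and the shares of $u$ on its outgoing arcs thus add up to at least $\beta_u-1+y_u$. We have $y_v=1$, and every other $u\in P$ receives $1-y_u$ from an incoming arc. So $(P,P\cap V_0)$ is open, and it is active by \eqref{eq:pi}. This proves the claim. By Step~2,
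\begin{equation}\label{eq:ones}
\sum_v\Pr[X_v^i=1]\le k/2+o(k)\le k\qquad(i\le I).
\end{equation}

\noindent\emph{Step 5: a potential that keeps doubling.}
Let $\phi(y)=z^y-1$. For $0<y\le1$ and $h\in\{0,\dots,2B\}$, Harris's inequality gives
\[\Pr[X_v^{i+1}\ge y]\ge z^{-h}\Pr[\Sigma_v^i\ge y+\beta_v-1-h].\]
Multiplying by $z^y\ln z$ and integrating over $y$, we get
\[\E\phi(X_v^{i+1})\ge z^{1-\beta_v}\int_{\beta_v-1-h}^{\beta_v-h}z^s\ln z\,\Pr[\Sigma_v^i\ge s]\,ds .\]
These $2B+1\le3B$ intervals cover $[-1,\beta_v]$, and the integral over $[-1,\beta_v]$ equals $\E z^{\min(\Sigma_v^i,\beta_v)}-1/z$. So, with $m_v=z^{1-\beta_v}/(3B)$,
\begin{equation}\label{eq:step}
\E\phi(X_v^{i+1})\ge m_v\Big(\tfrac12+\E\phi\big(\min(\Sigma_v^i,\beta_v)\big)\Big).
\end{equation}
The function $\phi$ is superadditive on $[0,\infty)$, and $\Sigma_v^i>\beta_v$ implies $X_v^{i+1}=1$. Hence
\begin{equation}\label{eq:trunc}
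\phi\big(\min(\Sigma_v^i,\beta_v)\big)\ge\sum_{v\to u}\phi(X_u^i)-KBdz\,\mathbf 1_{X_v^{i+1}=1}.
\end{equation}

Let $m_+=z^{1-\beta+\zeta}/(3B)$ and $m_-=z^{1-\beta}/(3B)$ be the two possible values of $m_v$, and put
\[\Phi_i=\sum_{v\in V(F)}m_v^{-1/2}\,\E\phi(X_v^i),\qquad \mu=3\theta Bd\sqrt{m_+m_-}=\theta d\,z^{1-\beta+\zeta/2}.\]
By \eqref{eq:step}, $\Phi_1\ge\sqrt{m_+}\,\theta\nu$. Every arc $v\to u$ meets $V_0$, so $m_vm_u\ge m_+m_-$. Combining \eqref{eq:ones}, \eqref{eq:step} and \eqref{eq:trunc}, and using $dzk=16\nu/\theta$, we obtain for $1\le i<I$
\[\Phi_{i+1}\ge\mu\Phi_i-\sqrt{m_+}\,KBdzk\ge\mu\Phi_i-16KB\theta^{-2}\Phi_1 .\]

Since $g^\eta=2^b$, we have $z^{\beta-1}\le g^{b-1}\theta^{-3b}$. For either choice of $\xi$ we have $\Gamma^bg^{\zeta/2}\ge\theta^{-8b}$. So \eqref{eq:g} gives
\[\mu\ge\theta^{4b}\Gamma^bg^{\zeta/2}\ge\theta^{-4b}\ge2+16KB\theta^{-2},\]
where the last step uses $32K\le1/\theta$ and $B\le\theta^{-b}$. Hence $\Phi_I\ge2^{I-1}\Phi_1>3Bdz\,\Phi_1$. On the other hand, $\Phi_I\le z\nu/\sqrt{m_-}\le(3Bdz/\mu)\Phi_1$. This contradiction proves the lemma.
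\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Let $\theta_j=K^{-2j}$ and $\xi_j=16\alpha_0\log(1/\theta_j)$. Choose $j_0\ge1$ so that $\sum_{j>j_0}\xi_j\theta_{j-1}\le\theta_1/20$, and set $\Gamma=\theta_{j_0}^{-8}$. This depends only on $b_0$ and $K$.

Take $J>j_0$ with $2\theta_J\log g\le\theta_1/20$. By \eqref{eq:g}, $J$ can be chosen independently of $k$. Including each vertex independently with probability $\theta_Jk/(4\nu)$ gives a $\theta_J$-seed of cost $\theta_1/20$: take $Z=S$ and use $\beta/\eta\le2\log g$.

Apply Lemma~\ref{lem:grow} with $\theta=\theta_j$ for $j=J,\dots,2$, using $\xi=\xi_j$ when $j>j_0$ and $\xi=0$ otherwise. We obtain a $\theta_1$-seed $S$ of cost at most $\theta_1/10$. By \eqref{eq:f}, $|S|\le\theta_1k/10$ whp. But $\E|S|\ge(1-\theta_1)\theta_1k/4>\theta_1k/5$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}, part 2}\label{sec:two}
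Suppose that LP decoding does not correct $U$, and let $x$ be a pseudocodeword with $x(U)\ge1/2$. We use $x$ to produce many systems of disjoint walks with ends in $U$. Expansion allows only few systems with given ends, so $U$ must be large. Grouping subgraphs by their ends is an idea from \cite{JST24}, and counting non-backtracking walks through a stationary distribution goes back to \cite{AHL02}.

Put $\gamma=b-1\le1/100$, $k=\lfloor\delta n\rfloor$ and $m=\lfloor\gamma^2k/12\rfloor$. Let $\ell$ be the largest even integer with $\gamma(\ell+1)<1$, so that $\ell\ge1/\gamma-3\ge97$. All walks in this section are non-backtracking walks in the Tanner graph $G$.

Let $F$ be a subgraph of $G$ whose set $S$ of variable nodes has size at most $k$. Deleting isolated checks and adding the missing edges at $S$ does not decrease $|E(F)|-|V(F)|$. Therefore
\begin{equation}\label{eq:excess}
|E(F)|-|V(F)|\le\loss(S)-|S|\le\gamma|S| .
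\end{equation}

\begin{lemma}\label{lem:closure}
Let $p\ge1$ be an integer with $\gamma p<1$, and let $M=1/(1-\gamma p)$. Every nonempty set of nodes $W$ with $4Mp|W|\le k$ lies in a subgraph $F=F_p(W)$ such that
\begin{enumerate}
\item $F$ has at most $4Mp|W|$ variable nodes;
\item every walk with at most $2p$ edges and both ends in $F$ lies in $F$;
\item $F$ has at most $2^{6M|W|}$ edge subsets in which no node outside $W$ has degree $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the nodes of $W$ and no edges. If a walk violates item~2, follow it from its first edge outside $F$ until it reaches a node that is in $F$ or was already visited on this segment. Add the segment to $F$. This raises $|E(F)|-|V(F)|$ by $1$ and adds at most $p$ variable nodes.

After $r$ steps with $|W|+rp\le k$, inequality \eqref{eq:excess} gives $r-|W|\le\gamma(|W|+rp)$, and so $r\le2M|W|$. Since $|W|+(2M|W|+1)p\le4Mp|W|\le k$, the process stops after $r\le2M|W|$ steps. This proves items 1 and~2.

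Partition the edges of $F$ into \emph{threads}: paths or cycles whose interior nodes have degree $2$ in $F$ and lie outside $W$. Each step increases the number of threads by at most $3$. An edge set as in item~3 is a union of threads, so there are at most $2^{3r}$ such sets.
\end{proof}

We now define a random walk from $x$. Similar random trees appear in \cite{KV06,ADS09}. For each check $j$, place arcs of lengths $x_i$, $i\in N(j)$, end to end around a circle. Let $w_j(i,i')$ be the length of the part of arc $i$ that is antipodal to arc $i'$. Then $w_j$ is symmetric with row sums $x_i$, and $w_j(i,i)=0$ by \eqref{eq:cone}.

Choose $i_0$ with distribution $x$. At step $s$, choose $j_s$ uniformly from $N(i_{s-1})$, excluding $j_{s-1}$ if $s>1$. Then choose $i_s$ with probability $w_{j_s}(i_{s-1},i_s)/x_{i_{s-1}}$. An outcome $\omega=(i_0,j_1,i_1,\dots,j_\ell,i_\ell)$ has probability
\begin{equation}\label{eq:walk}
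\frac{\prod_{s=1}^{\ell}w_{j_s}(i_{s-1},i_s)}{c(c-1)^{\ell-1}\prod_{s=1}^{\ell-1}x_{i_s}}\le\frac{x_{i_0}}{(c-1)^\ell}.
\end{equation}
The left side is invariant under reversal, for walks of any length. So each $i_s$ has distribution $x$.

\begin{lemma}\label{lem:walk}
Let $W$ be a set of at most $3\ell m$ nodes. With probability at least $1/12$, the walk $\omega$ has both ends in $U$ and avoids $W$.
\end{lemma}
\begin{proof}
Choose a variable node with distribution $x$ and a uniformly random triple of distinct checks at it. Through these checks run three independent walks of $\ell/2$ steps. By \eqref{eq:walk}, any two of them together are distributed as $\omega$. If $Y$ of the three end in $U$, then $\E\binom Y2\ge\E Y-1\ge1/2$. So both ends of $\omega$ lie in $U$ with probability at least $1/6$.

It remains to show that $\omega$ meets a nonempty $W$ with probability at most $1/12$. For $p=\ell/2$ we have $M\le2$ and $4Mp|W|\le12\ell^2m\le k$, so $F=F_{\ell/2}(W)$ exists. Let $D_s$ be the set of nodes at distance $s$ from $F$. If $s\ge1$ and $2s+1\le\ell$, each node of $D_s$ has exactly one neighbor in $D_{s-1}\cup D_s$. Indeed, a second such neighbor would give a walk through that node with at most $2s+1$ edges and both ends in $F$.

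Consequently, if $s\ge1$ and $2s+5\le\ell$, a variable node $i\in D_s$ has $c-1$ checks $j\in D_{s+1}$. The sets $N(j)\setminus\{i\}$ lie in $D_{s+2}$ and are disjoint for distinct pairs $(i,j)$. By \eqref{eq:cone}, $x(D_{s+2})\ge2x(D_s)$, as in the girth bound of \cite{FWK05}. Iterating $\lfloor(\ell-5)/4\rfloor$ times gives
\[x(D_1\cup D_2)\le2^{2-\ell/4}.\]
Since $2\epsilon-1>1/4$, inequality \eqref{eq:flow} with $T=D_0\cap L$ gives $x(D_0)\le4x(D_1\cup D_2)$. If $\omega$ meets $W$, one of its variable nodes is in $D_0\cup D_1$. This has probability at most $20(\ell+1)2^{-\ell/4}<1/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
A \emph{system} is an ordered $m$-tuple of pairwise node-disjoint walks, each with $2\ell$ edges and both ends in $U$. Its \emph{weight} is the product of the values of $x$ at the $m$ starting nodes. Choose the walks one by one, applying Lemma~\ref{lem:walk} to the set of nodes already used. By \eqref{eq:walk}, the total weight of all systems is at least
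\begin{equation}\label{eq:lower}
\big((c-1)^\ell/12\big)^m .
\end{equation}

Now fix the ordered tuple of starting nodes. We count the systems that have it.
\begin{itemize}
\item There are at most $\binom{|U|}m\le(\eu|U|/m)^m$ choices for the set of final nodes.
\item Let $W$ consist of the starting and final nodes. For $p=\ell$ we have $M,p<1/\gamma$. So all the walks lie in $F_\ell(W)$, which has at most $8m/\gamma^2\le k$ variable nodes. This leaves at most $(8\eu/\gamma^2)^m$ choices for the set of middle nodes $i_{\ell/2}$.
\item Let $W'$ consist of $W$ and the middle nodes, so $|W'|\le3m$. Both halves of each walk lie in $F_{\ell/2}(W')$. In the union of the walks, no node outside $W'$ has degree $1$. So there are at most $2^{36m}$ choices for this union.
\item Each walk covers the component of the union that contains its start, and this component contains exactly one final node. It has at most $\ell+1$ variable nodes, so by \eqref{eq:excess} it has at most one cycle. Such a graph has at most two non-backtracking walks with given ends and length, one for each direction around the cycle. This leaves at most $2^m$ systems.
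\end{itemize}
The weights of all tuples of starting nodes sum to at most $1$. Comparing with \eqref{eq:lower} and taking $m$-th roots, we get
\[\frac{(c-1)^\ell}{12}\le\frac{\eu|U|}m\cdot\frac{8\eu}{\gamma^2}\cdot2^{37}.\]
For large $n$ we have $m\ge\gamma^2\delta n/24$. Also $(c-1)^\ell\ge(c-1)^{1/\gamma-3}\ge\Psi/c^4$. Hence $|U|>2^{-52}(\gamma/c)^4\Psi\delta n$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
As in \cite{CCLO23}, we place the incidence graph of a regular graph next to an expander of high rate. We use a random regular graph where they use a Ramanujan graph.

\begin{lemma}\label{lem:random}
Let $\sigma=1/(15\alpha^2\Psi)$. For every large even $\nu$ there is a simple $c$-regular graph on $\nu$ vertices that is $(\sigma\nu,b)$-sparse.
\end{lemma}
\begin{proof}
Give each vertex $c$ half-edges and pair all half-edges uniformly at random. The result is simple with probability bounded away from $0$ \cite{Bol80}. A minimal set that violates sparsity induces minimum degree at least $2$. Let it have $s\le\sigma\nu$ vertices and $r=s+u$ edges. Then $u>(b-1)s$, so $r\le\alpha u$.

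Its half-edges can be chosen in at most $\binom c2^s\binom{cs}{2u}$ ways, and paired in $(2r-1)!!\le\sqrt2(2r/\eu)^r$ ways. Since $2r\le\sigma c\nu$ and $\sigma\le1/(2\alpha)$, any $r$ given pairs occur with probability at most $((1-\sigma)c\nu)^{-r}\le2^u(c\nu)^{-r}$. So the expected number of such sets is at most
\begin{align*}
\sqrt2\Big(\frac{\eu\nu}s\Big)^s\binom c2^s\Big(\frac{\eu cs}{2u}\Big)^{2u}\Big(\frac{2r}{\eu c\nu}\Big)^r2^u
&\le\sqrt2\,(c-1)^s\Big(\eu^2c\,\frac{sr}{u^2}\cdot\frac s\nu\Big)^u\\
&\le\sqrt2\Big(\eu^2\alpha^2\Psi\,\frac s\nu\Big)^u\le\sqrt2\Big(\frac s{2\sigma\nu}\Big)^u .
\end{align*}
Here we used $(r/s)^s\le\eu^u$, $s\le u/(b-1)$ and $sr/u^2\le\alpha^2/b$. The sum over all $s\le\sigma\nu$ and all integers $u>(b-1)s$ is $O(1/\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use a standard fact about random biregular graphs (see \cite{BM01}). Since $\epsilon<1-1/c$, there is $\delta_0>0$ such that $(c,\epsilon,\delta_0)$-expander codes with all checks of degree $4c$ exist for all large lengths divisible by $4$. Their rate is at least $3/4$.

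Let $n$ be a large multiple of $4$, and let $\nu$ be the least multiple of $4$ with $\sigma\nu\ge\delta n$. If $\delta$ is small, then $\nu\le n/3$ and $\delta n\le\delta_0(n-\nu)$. Regard the vertices of the graph in Lemma~\ref{lem:random} as variable nodes and its edges as checks. Then $\loss(S)=e(S)\le b|S|$ for $|S|\le\delta n$, and the all-ones word is a codeword.

Take the disjoint union of this Tanner graph with that of a code of length $n-\nu$ as above. The result is a $(c,\epsilon,\delta)$-expander code of rate at least $1/2$. It has a codeword of weight $\nu\le16\alpha^2\Psi\delta n$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AHL02} N.~Alon, S.~Hoory and N.~Linial. The Moore bound for irregular graphs. \emph{Graphs Combin.} 18, 2002.
\bibitem{AS16} V.~Anantharam and J.~Salez. The densest subgraph problem in sparse random graphs. \emph{Ann. Appl. Probab.} 26, 2016.
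\bibitem{ADS09} S.~Arora, C.~Daskalakis and D.~Steurer. Message passing algorithms and improved LP decoding. \emph{STOC}, 2009.
\bibitem{Bol80} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.} 1, 1980.
\bibitem{BC18} B.~Bukh and D.~Conlon. Rational exponents in extremal graph theory. \emph{J. Eur. Math. Soc.} 20, 2018.
\bibitem{BM01} D.~Burshtein and G.~Miller. Expander graph arguments for message-passing algorithms. \emph{IEEE Trans. Inform. Theory} 47, 2001.
\bibitem{CCLO23} X.~Chen, K.~Cheng, X.~Li and M.~Ouyang. Improved decoding of expander codes. \emph{IEEE Trans. Inform. Theory} 69, 2023. arXiv:2111.07629.
\bibitem{ES70} P.~Erd\H os and M.~Simonovits. Some extremal problems in graph theory. In \emph{Combinatorial Theory and its Applications I}, North-Holland, 1970.
\bibitem{FW} U.~Feige and T.~Wagner. Generalized girth problems in graphs and hypergraphs. Manuscript; see also T.~Wagner, M.Sc.\ thesis, Weizmann Institute, 2013.
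\bibitem{FMSSW07} J.~Feldman, T.~Malkin, R.~Servedio, C.~Stein and M.~Wainwright. LP decoding corrects a constant fraction of errors. \emph{IEEE Trans. Inform. Theory} 53, 2007.
\bibitem{FWK05} J.~Feldman, M.~Wainwright and D.~Karger. Using linear programming to decode binary linear codes. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{Haj90} B.~Hajek. Performance of global load balancing by local adjustment. \emph{IEEE Trans. Inform. Theory} 36, 1990.
\bibitem{Har60} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{JST24} O.~Janzer, B.~Sudakov and I.~Tomon. Small subgraphs with large average degree. \emph{Combinatorica} 44, 2024. arXiv:2207.02170.
\bibitem{KV06} R.~Koetter and P.~Vontobel. On the block error probability of LP decoding of LDPC codes. \emph{ITA Workshop}, 2006.
\bibitem{SS96} M.~Sipser and D.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
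\bibitem{Vid12} M.~Viderman. LP decoding of expander codes: a simpler proof. arXiv:1206.2568, 2012.
\bibitem{Vid13} M.~Viderman. Linear-time decoding of regular expander codes. \emph{ACM Trans. Comput. Theory} 5, 2013.
\bibitem{ZG25} Z.~Zhou and Z.~Guo. Improved decoding of Tanner codes. \emph{ISIT}, 2025. arXiv:2501.12293.
\end{thebibliography}

\end{document}
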